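# The Approximability of Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network optimization problem with $m$ arcs, estimated costs $c$, and a designated arc $e$. The preprocessing problem asks whether $e$ belongs to an optimal solution for some costs that differ from $c$ by at most $K$ on every arc. We call the least such $K$ the *radius* of $e$. Lai and Orlin proved that preprocessing is NP-complete for five network problems. We show that these problems fall into two very different classes. For the assignment problem, the directed minimum $s$-$t$ cut problem, and the minimum cost node disjoint and arc disjoint directed cycle problems, the radius is NP-hard to approximate within a factor $m^{1-\varepsilon}$ for every fixed $0<\varepsilon<1$, while a factor $m$ is attainable. For the shortest path problem on acyclic networks, the radius has a polynomial time approximation scheme, even in a weighted norm. The exponent of its running time is $O(1/\varepsilon)$, which is optimal up to a constant factor under the Exponential Time Hypothesis.

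**Key Words.** Preprocessing, Partial Inverse Optimization, Interval Costs, Approximation Schemes, Hardness of Approximation

## 1. INTRODUCTION

Let $\mathbf P$ be a 0-1 combinatorial optimization problem. An instance consists of a ground set $J$ with $m$ elements, a family $\mathbf F$ of feasible subsets of $J$, and a rational cost vector $c$. The goal is to minimize $c(S)=\sum_{a\in S}c_a$ over $\mathbf F$. Lai and Orlin [13] studied the following question.

### The Preprocessing Problem for $\mathbf P$.

INSTANCE. An instance $(J,\mathbf F,c)$, an element $e\in J$, and a number $K\ge0$.

QUESTION. Does $e$ belong to an optimal solution for some cost vector $d$ with $\|d-c\|_\infty\le K$?

Here $K$ bounds the error in the estimate $c$. A negative answer allows us to delete $e$ before the true costs are revealed. Lai and Orlin showed that the question is NP-complete for the Assignment Problem, the Minimum Cut Problem, the Minimum Cost Node Disjoint and Arc Disjoint Cycle Problems, and the Shortest Path Problem on acyclic networks.

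Their theorems do not rule out a procedure that is slightly conservative. Such a procedure would keep every element that can be optimal with error $K$, and delete every element that cannot be optimal even with error $\rho K$. This leads to the optimization form of the problem.

### The Preprocessing Radius Problem for $\mathbf P$.

INSTANCE. An instance $(J,\mathbf F,c)$ and an element $e$ that belongs to some feasible solution.

OBJECTIVE. Find the *radius* $K^*$, which is the least $K$ for which the answer above is yes.

In the *weighted* version, the input includes positive rational weights $w_a$, and the distance from $c$ to $d$ is $\max_a w_a|d_a-c_a|$. A *$\rho$-approximation algorithm* returns a number between $K^*$ and $\rho K^*$. We write $\Lambda$ for the length of the input, and ETH for the Exponential Time Hypothesis. We prove the following.

1. For assignments, directed $s$-$t$ cuts, and both kinds of disjoint directed cycles, approximating the radius within $m^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$. Under ETH, no polynomial time algorithm achieves a factor $o(m/\log m)$ (Theorems 1 and 2). A factor $m$ is easy to achieve (Lemma 2).

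2. For shortest paths on acyclic networks, the weighted radius can be approximated within $1+\varepsilon$ in time $\Lambda^{O(1/\varepsilon)}$ (Theorem 5). The underlying algorithm accepts arbitrary cost intervals and widens each by a factor $1+\varepsilon$. It also applies to networks with cycles, provided that every directed cycle has positive cost throughout the widened intervals (Theorem 4).

3. Under ETH, the exponent $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$, even for the unweighted radius on acyclic networks (Theorem 3).

### Relation to Partial Inverse Optimization and Interval Costs.

In inverse optimization, an entire solution is prescribed, and the costs are changed as little as possible to make it optimal. Ahuja and Orlin [1] showed that this can be done in polynomial time in the $L_1$ and $L_\infty$ norms whenever the original problem is polynomially solvable for all linear costs. In partial inverse optimization, only part of the solution is prescribed. The radius problem is the $L_\infty$ case with one prescribed element, so our lower bounds apply to the general $L_\infty$ problem as well.

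Gassner [7] proved that the partial inverse minimum cut problem is strongly NP-hard in the $L_1$ norm. Ley and Merkert [14] studied partial inverse problems in which costs can only increase. Recently, Grüne et al. [8] proved that preprocessing with interval costs is $\Sigma_2^p$-hard for a large class of NP-hard problems. Their paper also reviews the literature.

Preprocessing with interval costs is also known as testing *possible optimality*; see Kasperski and Zieliński [12]. Karaşan, Pınar, and Yaman [11] used it to reduce robust shortest path instances. Its longest path form asks whether a project activity can be critical. Chanas and Zieliński proved that this is strongly NP-complete [3], and NP-complete on planar networks [4].

These hardness results imply that one cannot approximate the least amount by which $e$ misses optimality over a fixed box of costs, because it is hard to tell whether that amount is zero. The same argument does not apply to the radius, since $K^*=0$ can be tested in polynomial time for all five of our problems. We know of no earlier approximation scheme or polynomial factor lower bound for the radius of any of them.

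The paper is arranged as follows. Section 2 fixes notation and gives three elementary lemmas. Section 3 treats disjoint cycles and assignments, and Section 4 treats cuts. Section 5 proves the lower bound for shortest paths, and Section 6 gives the matching approximation scheme. Section 7 concludes.

## 2. NOTATION AND BACKGROUND

### Networks and Complexity Assumptions

A network $G=(N,A)$ is directed and has $n$ nodes and $m$ arcs. The ground set is always $A$. Paths and cycles are directed and repeat no node. A *walk* may repeat nodes and arcs, and its cost counts arcs with multiplicity. The symbol $\oplus$ denotes symmetric difference.

In the two cycle problems, the feasible solutions are the unions of node disjoint cycles and of arc disjoint cycles, respectively. An *assignment* is a perfect matching of a bipartite network, with directions ignored. An *$s$-$t$ cut* is the set of arcs leaving a node set that contains $s$ but not $t$. The capacities of a cut problem play the role of costs. As in [13], the vector $d$ is not restricted in sign.

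A 3-SAT formula has variables $\xi_1,\dots,\xi_\nu$ and clauses $B_1,\dots,B_\mu$. We assume that every clause involves three distinct variables and that every variable occurs, so $\nu\le3\mu$. We use the following published results.

- Under ETH, there is a $\gamma>0$ such that 3-SAT cannot be solved in time $O(2^{\gamma\mu})$ [10].
- Under ETH, no algorithm decides whether a graph $(V,E)$ has a clique of size $k$ in time $f(k)|V|^{o(k)}$, for any computable $f$ [5].
- The clique problem with parameter $k$ is W[1]-complete [6].

### The Radius

Put $\omega_a=1/w_a$. In the unweighted case, $\omega(S)=|S|$. The next lemma uses the familiar device of giving one solution its lowest costs and all other elements their highest costs (see [8], [11]). Bérczi, Mendoza-Cadena, and Varga [2] give a related formula for a fully prescribed solution.

**Lemma 1.** *For $K\ge0$, we have $K^*\le K$ if and only if some $S\in\mathbf F$ with $e\in S$ satisfies*

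$$c(S)-c(T)\le K\,\omega(S\oplus T)\quad\text{for all }T\in\mathbf F\text{ with }e\notin T. \tag{1}$$

**Proof.** If $S$ is optimal for $d$ and $|d_a-c_a|\le K\omega_a$ for all $a$, then $d(S)\le d(T)$ gives (1). Conversely, assume (1). Let $d=c-K\omega$ on $S$ and $d=c+K\omega$ elsewhere. Then $d(S)\le d(T)$ for every $T$ that avoids $e$. Hence some optimal solution for $d$ contains $e$. ♦

**Lemma 2.** *For each of the five problems, the unweighted radius can be approximated within a factor $m$ in polynomial time.*

**Proof.** Let $\Delta$ be the least cost of a solution containing $e$, minus the least cost of any solution. Lowering $c_e$ by $\Delta$ shows that $K^*\le\Delta$. If $\Delta>0$, an optimal solution $T$ for $c$ avoids $e$, and (1) gives $K^*\ge\Delta/m$. So it suffices to return $\Delta$.

The cheapest solution containing $e=(x,y)$ is easy to find. For paths in an acyclic network, compute shortest $s$-$x$ and $y$-$t$ paths. For assignments and cycles, fix the flow on $e$ at 1 in the usual flow formulation. For cuts, merge $x$ with $s$ and $y$ with $t$. ♦

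**Lemma 3.** *Suppose that, from a 3-SAT formula and an integer $L\ge2$, one can construct an instance of the radius problem in time polynomial in $\mu$ and $L$, such that*

- *i. $L\le m\le C\mu L$ for an absolute constant $C$;*
- *ii. $K^*\le1/L$ if the formula is satisfiable; and*
- *iii. $K^*\ge1/8$ if it is not.*

*Then approximating $K^*$ within $m^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$. Under ETH, no polynomial time algorithm achieves a factor $o(m/\log m)$.*

**Proof.** Any factor smaller than $L/8$ distinguishes (ii) from (iii). For the first claim, take $L=\lceil(9C\mu)^{1/\varepsilon}\rceil$. Then $m^{1-\varepsilon}\le C\mu L^{1-\varepsilon}\le L/9$.

For the second claim, fix $\delta>0$ and take $L=\lceil2^{\delta\mu}\rceil$. Then $m/\log_2m\le CL/\delta$, so a factor $o(m/\log m)$ is smaller than $L/8$ once $\mu$ is large. A polynomial time algorithm with this factor would solve 3-SAT in time $2^{O(\delta\mu)}\mu^{O(1)}$, with constants in the exponents that do not depend on $\delta$. For small $\delta$, this contradicts ETH. ♦

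## 3. THE PREPROCESSING DISJOINT CYCLE AND ASSIGNMENT PROBLEMS

Lai and Orlin point out that the standard node-splitting transformation does not carry preprocessing hardness from cycles to assignments, because the costs of the new arcs can also be perturbed. We avoid this difficulty by posing all three problems on the split network, with only one nonzero cost.

**Theorem 1.** *For the Minimum Cost Node Disjoint Cycle Problem, the Minimum Cost Arc Disjoint Cycle Problem, and the Assignment Problem, approximating the unweighted radius within $m^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$. Under ETH, no polynomial time algorithm achieves a factor $o(m/\log m)$. Both statements hold when $c_e=1$ and all other costs are zero.*

**Proof.** We verify the conditions of Lemma 3. List the literals of each clause in increasing order of their variable indices. A *long path* will mean a path of $L$ arcs whose internal nodes are new.

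We first build a network $D$. It has nodes $x$ and $y$, a node $p_i$ for each variable, and a node $z_{jr}$ for the $r$-th literal of clause $B_j$, for $r=1,2,3$. Its arcs are as follows.

1. There is an arc $e=(x,y)$ and a long path from $y$ to $x$.
2. For each $j$, there is a *clause path* $x,z_{j1},z_{j2},z_{j3},y$ of four arcs.
3. For each literal of $\xi_i$ that occurs in the formula, there is a *literal cycle*. It visits $p_i$ and all nodes $z_{jr}$ that represent this literal, and consecutive ones are joined by long paths.

Obtain $G$ from $D$ by replacing each node $v$ with an arc $(v',v'')$, and each arc $(v_1,v_2)$ with $(v_1'',v_2')$. Let $M_0$ be the set of arcs $(v',v'')$. We keep the name $e$ for $(x'',y')$, give it cost 1, and give all other arcs cost 0. There are at most $1+3\mu+2\nu$ long paths, so $L\le m=O(\mu L)$.

Every node of $G$ has indegree 1 or outdegree 1. Thus arc disjoint cycles of $G$ are node disjoint, and the two cycle problems have the same feasible sets. These correspond to the unions of node disjoint cycles of $D$.

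The network $G$ is bipartite. An assignment defines a permutation of the nodes of $D$, which sends $v_1$ to $v_2$ when $v_1''$ is matched to $v_2'$. Its fixed points correspond to arcs of $M_0$, and its other cycles are cycles of $D$. Hence $S\mapsto S\oplus M_0$ is a bijection from the feasible sets of the cycle problems to the assignments. It preserves symmetric differences and membership of $e$. By Lemma 1, all three problems have radius

$$K^*=1/\kappa,\qquad\text{where }\ \kappa=\max_{S\ni e}\ \min_{T\not\ni e}|S\oplus T|.$$

We describe $S$ and $T$ below as unions of cycles in $D$, and count arcs in $G$.

Suppose first that the formula has a satisfying truth assignment. Let $S$ consist of $e$, the long path from $y$ to $x$, and the cycles of the true literals. Let $T$ be feasible with $e\notin T$. It contains all or none of the arcs of each long path. We claim that $S$ and $T$ differ on some long path.

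If not, then $T$ enters $x$, and must leave along some clause path $j$. Whenever $T$ enters $z_{jr}$ along this path, the corresponding literal is false, since otherwise $T$ would also enter $z_{jr}$ along a long path. The long path leaving $z_{jr}$ is therefore absent from $T$, and $T$ continues along the clause path. It follows that all three literals of $B_j$ are false, a contradiction. This proves the claim, and so $\kappa\ge L$.

Now suppose that the formula is unsatisfiable, and let $S$ be any feasible set containing $e$. The cycle of $S$ through $e$ returns along the long path from $y$ to $x$, and the other cycles of $S$ avoid $x$ and $y$. Give index $i$ to all nodes on the literal cycles of $\xi_i$. An arc of a literal cycle preserves the index, and an arc $(z_{jr},z_{j,r+1})$ increases it. Hence the other cycles of $S$ are all literal cycles.

The two literal cycles of $\xi_i$ share $p_i$, so $S$ contains at most one of them. Choose a truth assignment under which every literal whose cycle lies in $S$ is true. Some clause $B_j$ is false, and so $S$ avoids $z_{j1},z_{j2},z_{j3}$. Replacing $e$ by clause path $j$ gives a feasible set $T$. This path has seven arcs in $G$, so $|S\oplus T|=8$. Thus $\kappa\le8$, and Lemma 3 applies. ♦

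## 4. THE PREPROCESSING MINIMUM CUT PROBLEM

For cuts, large blocks of nodes take the place of long paths. We enforce implications by arcs of large capacity, as in Picard's reduction of closure problems to minimum cuts [15].

**Theorem 2.** *For the Minimum $s$-$t$ Cut Problem on directed networks, approximating the unweighted radius within $m^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$. Under ETH, no polynomial time algorithm achieves a factor $o(m/\log m)$. Both statements hold when all capacities belong to $\{1,2,3,2m\}$.*

**Proof.** We again use Lemma 3. For a literal $b$, let $k_b$ be one more than the number of clauses containing $b$. Besides $s$ and $t$, the network has the following *inner nodes*: two nodes $x$ and $y$, a node $z_j$ for each clause, a node $p_i$ for each variable, and a *block* of $Lk_b$ nodes for each literal $b$. One node in each block is its *representative*.

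The following *heavy* arcs have capacity $2m$, where $m$ is the total number of arcs in the construction:

1. the arcs of a cycle through each block;
2. arcs into $z_j$ from $x$ and from the representatives of the literals of $B_j$, for each $j$;
3. arcs from $p_i$ to $y$ and to the representatives of both literals of $\xi_i$, for each $i$.

The arc $e=(x,y)$ has capacity 1. For each inner node $v$, there are arcs $(s,v)$ and $(v,t)$. The first has capacity 2. The second has capacity 3 if $v$ is $y$ or some $z_j$, capacity 1 if $v$ is $x$ or some $p_i$, and capacity 2 otherwise. Since $\sum_bk_b=3\mu+2\nu$, we have $L\le m=O(\mu L)$.

For a set $X$ of inner nodes, let $\partial X$ be the set of arcs leaving $X\cup\{s\}$, and let $h(X)$ be the number of heavy arcs in it. Call $X$ *closed* if $h(X)=0$. A closed set contains all or none of each block. If there are $n'$ inner nodes, then

$$c(\partial X)=2n'+|\{j:z_j\in X\}|-|\{i:p_i\in X\}|+\chi(X)+2m\,h(X). \tag{2}$$

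Here $\chi(X)$ collects the contributions of $x$, $y$, and $e$. It equals 1 if $y\in X$ and $x\notin X$, and it equals 0 otherwise.

Suppose first that the formula has a satisfying truth assignment. Let $X$ consist of $x$, all nodes $z_j$, and the blocks of the true literals. Then $X$ is closed, $e\in\partial X$, and $c(\partial X)=2n'+\mu$. Let $Y$ be any other set of inner nodes. If $Y$ is not closed, then (2) gives $c(\partial Y)\ge c(\partial X)$.

If $Y$ is closed, call a literal *switched* when its block lies in exactly one of $X$ and $Y$. If $z_j\notin Y$, then every true literal of $B_j$ is switched. If $p_i\in Y$, then the false literal of $\xi_i$ is switched. Each node of $X\oplus Y$ contributes its arcs from $s$ and to $t$ to $\partial X\oplus\partial Y$. Therefore

$$c(\partial X)-c(\partial Y)\le|\{j:z_j\notin Y\}|+|\{i:p_i\in Y\}|\le\sum_{b\text{ switched}}k_b\le\frac{|\partial X\oplus\partial Y|}{2L}.$$

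Lemma 1 gives $K^*\le1/(2L)$.

Now suppose that the formula is unsatisfiable, and consider any $X$ with $e\in\partial X$. If $X$ is not closed, take $Y=\emptyset$. Then $e\notin\partial Y$ and

$$c(\partial X)-c(\partial Y)\ge2m-\nu\ge m\ge|\partial X\oplus\partial Y|.$$

If $X$ is closed, then it contains every $z_j$ because $x\in X$, and it contains no $p_i$ because $y\notin X$. Since the formula is unsatisfiable, at least one of two cases occurs.

- Both blocks of some variable $\xi_i$ lie in $X$. Take $Y=X\cup\{p_i,y\}$.
- No literal of some clause $B_j$ has its block in $X$. Take $Y=X\setminus\{z_j,x\}$.

In either case, $Y$ is closed, $e\notin\partial Y$, and $c(\partial Y)=c(\partial X)-1$ by (2). The two cuts differ in $e$ and in four arcs incident to $s$ or $t$. Lemma 1 now gives $K^*\ge1/5$, and Lemma 3 applies. ♦

In this construction, both sides of every cut are connected when directions are ignored, and a perturbation of size $1/(2L)$ leaves all capacities positive. The theorem therefore also holds if cuts must have connected sides, as in [13], or if $d$ must be nonnegative.

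## 5. THE PREPROCESSING SHORTEST PATH PROBLEM ON ACYCLIC NETWORKS

In this section, we bound the speed of any approximation scheme for shortest paths. We use the idea of [13, Theorem 6], in which shortcut arcs around $e$ penalize inconsistent choices. Our transformation starts from the clique problem, and the cost of a shortcut depends on how many arcs it skips.

**Theorem 3.** *Consider the unweighted radius for the Shortest Path Problem on acyclic networks, and let $f$ be any computable function. Under ETH, there is no $(1+\varepsilon)$-approximation scheme with running time $f(1/\varepsilon)\Lambda^{o(1/\varepsilon)}$. Unless $\mathrm{FPT}=\mathrm W[1]$, there is none with running time $f(1/\varepsilon)\Lambda^{O(1)}$.*

**Proof.** Let $(V,E)$ be a simple undirected graph, and let $2\le k\le|V|$. Create nodes $s_0,\dots,s_k$ and $t_0,\dots,t_k$. The origin is $s_k$, the destination is $t_k$, and $e=(s_0,t_0)$. For each $i=1,\dots,k$ and each $\alpha\in V$, add two new nodes $x_{i\alpha},y_{i\alpha}$ and the two paths

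$$s_i,\ x_{i\alpha},\ s_{i-1}\qquad\text{and}\qquad t_{i-1},\ y_{i\alpha},\ t_i.$$

All arcs so far have cost 0.

Say that $(i,\alpha)$ and $(j,\beta)$ *conflict* if $i=j$ and $\alpha\ne\beta$, or if $i\ne j$ and $\{\alpha,\beta\}\notin E$. For every conflict, add a *shortcut* $(x_{i\alpha},y_{j\beta})$ of cost $-2(i+j+1)$. The network is acyclic. Every path from $s_k$ to $t_k$ contains exactly one arc that is either $e$ or a shortcut.

A path $P$ through $e$ has cost 0, and is determined by its nodes $x_{i\alpha_i}$ and $y_{i\beta_i}$ for $i=1,\dots,k$. Let $T$ be a path that uses the shortcut $(x_{i\alpha},y_{j\beta})$. Then $P\oplus T$ contains this shortcut and the $2(i+j)-1$ arcs of $P$ from $x_{i\alpha_i}$ to $y_{j\beta_j}$. If $\alpha\ne\alpha_i$, it also contains two arcs leaving $s_i$. If $\beta\ne\beta_j$, it also contains two arcs entering $t_j$.

If there is a clique of size $k$, let $\alpha_i=\beta_i$ be its $i$-th vertex. No shortcut then has both ends on $P$. Thus every $T$ as above satisfies

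$$|P\oplus T|\ge2(i+j)+2=c(P)-c(T),$$

and $K^*\le1$ by Lemma 1.

If there is no such clique, then for every $P$ some $(i,\alpha_i)$ conflicts with some $(j,\beta_j)$. Let $T$ take the corresponding shortcut and otherwise follow $P$. Then

$$\frac{c(P)-c(T)}{|P\oplus T|}=\frac{2(i+j+1)}{2(i+j)}\ge1+\frac1{2k}.$$

Hence $K^*\ge1+1/(2k)$. An approximation with $\varepsilon=1/(3k)$ therefore decides whether the clique exists. Since $\Lambda=|V|^{O(1)}$, the two claims follow from [5] and [6]. ♦

## 6. AN APPROXIMATION SCHEME FOR THE PREPROCESSING SHORTEST PATH PROBLEM

We solve a more general problem, in which each arc has its own cost interval.

### The Approximate Preprocessing Shortest Path Problem.

INSTANCE. A network $G$, nodes $s$ and $t$, an arc $e=(x,y)$, rational vectors $\ell\le u$, and a rational $0<\varepsilon\le1$. Put $r=u-\ell$. Every cycle must have positive cost under $\ell-\varepsilon r$.

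TASK. Do one of the following.

- i. Report correctly that $e$ is on no shortest $s$-$t$ path for any $d$ with $\ell\le d\le u$.
- ii. Return a vector $d$ with $\ell-\varepsilon r\le d\le u$ for which $e$ is on a shortest $s$-$t$ path.

The condition on cycles is vacuous for acyclic networks. Unless $\mathrm P=\mathrm{NP}$, it cannot simply be dropped, because the case $\ell=u=0$ is NP-complete on general networks [13, Theorem 3].

After scaling the costs and decreasing $\varepsilon$ by at most a factor of 2, we may assume that $\ell$, $u$, and $1/\varepsilon$ are integral. Put $q=16/\varepsilon$. We call $r(Q)$ the *width* of a walk $Q$.

The algorithm builds a solution outward from $e$, and must ensure that no stretch around $e$ can be profitably bypassed. Widening the intervals allows an error of $\varepsilon M$ on a stretch of width $M$. We will see that all stretches of width about $M$ can therefore be controlled through $O(q)$ checkpoints. Dynamic programming then links the checkpoints of successive scales.

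### Routes and Spans

Let $U(v,v')$ be the least $u$-cost of a path from $v$ to $v'$. Since cycles have positive cost, this is also the least $u$-cost of a walk from $v$ to $v'$.

A *route* is a walk made up of a *left part* from $s$ to $x$, the arc $e$, and a *right part* from $y$ to $t$. A *span* of a route consists of a final segment of the left part, the arc $e$, and an initial segment of the right part. Either segment may have no arcs. The *excess* of a span $Q$ from $v$ to $v'$ is

$$\operatorname{ex}(Q)=\ell(Q)-U(v,v').$$

**Lemma 4.**

*(a) Let $P$ be a shortest $s$-$t$ path for some $d$ with $\ell\le d\le u$. Every subpath $Q$ of $P$, say from $v$ to $v'$, satisfies $\ell(Q)\le U(v,v')$.*

*(b) Let $W$ be a route with $\operatorname{ex}(Q)\le\varepsilon r(Q)$ for all its spans $Q$. Put $d=\ell-\varepsilon r$ on the arcs of $W$, and $d=u$ elsewhere. Then $e$ is on a shortest $s$-$t$ path for $d$.*

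*(c) If a span $Q$ is contained in a span $\bar Q$, then $\operatorname{ex}(Q)\le\operatorname{ex}(\bar Q)+r(\bar Q)-r(Q)$.*

**Proof.** (a) Cycles have positive $d$-cost, so $Q$ is a shortest path from $v$ to $v'$ for $d$. Thus $\ell(Q)\le d(Q)\le U(v,v')$.

(b) Let $T$ be a shortest $s$-$t$ path for $d$, and suppose that $e\notin T$. Let $v'$ be the first node of $T$ on the right part of $W$. Let $v$ be the last node of $T$, up to and including $v'$, on the left part. Let $T'$ be the subpath of $T$ from $v$ to $v'$. No arc of $T'$ has its head on the left part or its tail on the right part, so $T'$ shares no arc with $W$. For a span $Q$ from $v$ to $v'$, we obtain

$$d(Q)=\ell(Q)-\varepsilon r(Q)\le U(v,v')\le u(T')=d(T').$$

Replacing $T'$ by $Q$ gives an $s$-$t$ walk through $e$ of cost at most $d(T)$. This walk is a path, since otherwise deleting its cycles would give a path cheaper than $T$.

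(c) Let $Q$ run from $v$ to $v'$, and let $\bar Q$ run from $\bar v$ to $\bar v'$. Replacing $Q$ within $\bar Q$ by a shortest path for $u$ shows that

$$U(\bar v,\bar v')\le U(v,v')+u(\bar Q)-u(Q).$$

Substituting $u=\ell+r$ and rearranging gives the claim. ♦

### Rounded Labels

We next record widths and costs approximately, so that only polynomially many values occur. Rounding of this kind is standard for constrained shortest paths; see Hassin [9].

A *right label* is a tuple $(v,i,\pi,\lambda)$. It represents a walk of $i$ arcs from $y$ to $v$, with width about $\pi$ and $\ell$-cost about $\lambda$. We call $\pi$ the *position* of the label. The initial label is $(y,0,0,0)$.

A *step* from $(v,i,\pi,\lambda)$ along an arc $a=(v,v')$ is defined as follows. Let $g$ be the least number in $\{1,2,4,\dots\}$ with $\pi+r_a\le2nqg$. The step leads to $(v',i+1,\pi',\lambda')$, where

$$\pi'=g\left\lceil\frac{\pi+r_a}{g}\right\rceil,\qquad\lambda'=g\left\lfloor\frac{\lambda+\ell_a}{g}\right\rfloor. \tag{3}$$

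The step is *allowed* if $i+1<n$ and $\lambda'\le U(y,v')$. Note that it increases the position by at least $r_a\ge0$.

The *right label graph* consists of the labels reachable from the initial label by allowed steps, with these steps as arcs. It is acyclic because $i$ increases. A *right run* is a path in this graph from the initial label to a label at $t$.

Left labels are defined symmetrically. They start from $(x,0,0,0)$, traverse arcs backwards, and use the test $\lambda'\le U(v',x)$. A *left run* ends at a label at $s$. A left run and a right run together trace a route.

**Lemma 5.** *If a path from the initial label to $(v,i,\pi,\lambda)$ in either label graph traces the walk $Q$, then*

$$\pi/2\le r(Q)\le\pi\qquad\text{and}\qquad\lambda\le\ell(Q)\le\lambda+\pi/q. \tag{4}$$

*Both label graphs can be constructed in time polynomial in $\Lambda$ and $q$.*

**Proof.** Each rounding in (3) changes a value by at most $g-1$. If $g>1$, the minimality of $g$ gives $\pi'>nqg$. So in all cases $g-1\le\pi'/(nq)$. Positions never decrease, and there are fewer than $n$ steps. Hence the total error in each coordinate is at most $\pi/q$. This proves (4).

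It remains to count the labels, and by symmetry we consider only right labels. By (4),

$$U(y,v)\ge\lambda\ge u(Q)-r(Q)-\pi/q\ge U(y,v)-2\pi.$$

Let $g$ be the number used in the last step. Both $\pi$ and $\lambda$ are multiples of $g$, and $0\le\pi\le2nqg$. For fixed $v$, $i$, and $g$, there are thus $O(n^2q^2)$ labels. Finally, $g\le\max(1,\pi)$ and $\pi\le2n\max_ar_a$, so only polynomially many powers of two occur as $g$. ♦

### Checkpoints

Let $H\ge0$ be the least integer such that all positions in both label graphs are at most $q2^H$. Define

$$Z_h=\{0,\,2^h,\,2\cdot2^h,\,\dots,\,q\cdot2^h\}\quad(0\le h\le H),\qquad Z=Z_0\cup\dots\cup Z_H.$$

For a run $R$ and $z\in Z$, the *checkpoint* $R(z)$ is the last label of $R$ whose position is at most $z$.

A left label $(v,i,\pi,\lambda)$ and a right label $(v',i',\pi',\lambda')$ are *compatible* if

$$\lambda+\ell_e+\lambda'\le U(v,v').$$

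A left run $R$ and a right run $R'$ form an *admissible pair* if $R(z)$ and $R'(z')$ are compatible whenever $z$ and $z'$ belong to a common set $Z_h$. The next lemma shows that these comparisons within a single scale are enough.

**Lemma 6.** *If $e$ is on a shortest $s$-$t$ path for some $d$ with $\ell\le d\le u$, then an admissible pair exists. Moreover, the route traced by any admissible pair satisfies $\operatorname{ex}(Q)\le\varepsilon r(Q)$ for all its spans $Q$.*

**Proof.** Given such a shortest path, follow its two parts outward from $e$. Each has fewer than $n$ arcs, and costs are only rounded down. By Lemma 4(a), every step is allowed, and every resulting left label is compatible with every resulting right label. This proves the first statement.

Now let $(R,R')$ be admissible. A span $Q$ is determined by a label of $R$ and a label of $R'$. Let their positions be $\pi$ and $\pi'$, and put $M=\max(\pi,\pi')$. By (4), $r(Q)\ge M/2$. Let $h\ge0$ be least with $M\le q2^h$. Then

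$$2^h-1\le2M/q,$$

since either $h=0$ or $M>q2^{h-1}$.

Round $\pi$ and $\pi'$ up to the nearest multiples $z$ and $z'$ of $2^h$. Both belong to $Z_h$. Positions are integers, so $z-\pi$ and $z'-\pi'$ are at most $2M/q$. In particular, $z$ and $z'$ are at most $2M$.

The checkpoints $R(z)$ and $R'(z')$ come no earlier in their runs than the two given labels. They therefore determine a span $\bar Q$ that contains $Q$. Every step increases the position by at least the width of its arc, so

$$r(\bar Q)-r(Q)\le(z-\pi)+(z'-\pi')\le4M/q.$$

The two checkpoints are compatible, so (4) gives

$$\operatorname{ex}(\bar Q)\le(z+z')/q\le4M/q.$$

By Lemma 4(c), $\operatorname{ex}(Q)\le8M/q\le16r(Q)/q=\varepsilon r(Q)$. ♦

To search for an admissible pair, we need to recognize which families of labels can serve as checkpoints.

**Lemma 7.** *Let $(p_z)_{z\in Z}$ be a family of labels from one label graph. There is a run $R$ with $R(z)=p_z$ for all $z$ if and only if the following hold.*

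- *(C1) The position of $p_z$ is at most $z$, for each $z$.*
- *(C2) If $z<z'$ are consecutive elements of $Z$, then either $p_{z'}=p_z$, or there is a path from $p_z$ to $p_{z'}$ whose second label has position greater than $z$.*
- *(C3) The label $p_{\max Z}$ is at $s$ in the left case, and at $t$ in the right case.*

**Proof.** Necessity follows from the definition of checkpoints and the choice of $H$. For sufficiency, take any path from the initial label to $p_0$, and append the paths supplied by (C2) in order. By (C3), the result is a run $R$. If a label follows $p_z$ on $R$, it is the second label of a path supplied for some element of $Z$ that is at least $z$. Its position therefore exceeds $z$. Since positions never decrease, (C1) gives $R(z)=p_z$. ♦

A *frame of level $h$* assigns a left label and a right label to each $z\in Z_h$, subject to the following requirements.

1. Every assigned left label is compatible with every assigned right label.
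2. On each side, (C1) holds on $Z_h$, and (C2) holds for all consecutive elements of $Z$ that both lie in $Z_h$.
3. If $h=H$, then (C3) holds on each side.

These requirements can be tested by graph search in time polynomial in $\Lambda$ and $q$. Frames of levels $h-1$ and $h$ *agree* if they assign the same labels on $Z_{h-1}\cap Z_h$.

**Algorithm 1. Approximate Preprocessing for Shortest Paths.**

**begin**

compute the distances $U$ and the two label graphs;

mark all frames of level 0;

**for** $h=1$ to $H$, mark each frame of level $h$ that agrees with a marked frame of level $h-1$;

**if** no frame of level $H$ is marked, **then** report that $e$ can be deleted;

**else** trace back a sequence of agreeing frames, build two runs as in Lemma 7, and return the vector $d$ that Lemma 4(b) associates with their route;

**end**

**Theorem 4.** *The Approximate Preprocessing Shortest Path Problem, in which every cycle has positive cost under $\ell-\varepsilon(u-\ell)$, can be solved in time $\Lambda^{O(1/\varepsilon)}$.*

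**Proof.** We use two properties of the sets $Z_h$.

First, the levels $h$ with $z\in Z_h$ are consecutive, for each $z$. Indeed, membership means that $2^h$ divides $z$ and that $z\le q2^h$. The former condition persists as $h$ decreases, and the latter persists as $h$ increases.

Second, any two consecutive elements of $Z$ lie in a common $Z_h$. The numbers $q2^h$ belong to $Z$, and $Z\cap[0,q]=Z_0$. For $1\le h\le H$, every element of $Z\cap[q2^{h-1},q2^h]$ is a multiple of $2^h$, and so lies in $Z_h$. For the left endpoint, this holds because $q$ is even. Every larger element comes from a level that is at least $h$.

By the first property, a sequence of agreeing frames of levels $0,\dots,H$ assigns a single left label and a single right label to each $z\in Z$. By the second, these labels satisfy all the conditions of Lemma 7. They are thus the checkpoints of an admissible pair. Conversely, the checkpoints of an admissible pair give such a sequence of frames. So Algorithm 1 finds an admissible pair exactly when one exists. Its output is correct by Lemmas 6 and 4(b).

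By Lemma 5, there are $(\Lambda q)^{O(1)}$ labels. A frame consists of $2q+2$ labels, and $H$ is polynomial in $\Lambda$. The algorithm therefore takes time $(\Lambda q)^{O(q)}$, which is $\Lambda^{O(1/\varepsilon)}$ if $q\le m$.

If $q>m$, we instead examine each of the at most $2^m$ $s$-$t$ paths through $e$, and test whether all its spans have nonpositive excess. By Lemma 4(a) and (b), this solves the problem within the same time bound. ♦

On an acyclic network, negating all costs gives the corresponding result for longest paths. Thus one can either certify that a project activity is never critical, or make it critical after extending each duration interval upward by an $\varepsilon$ fraction of its width.

**Theorem 5.** *For the Shortest Path Problem on acyclic networks and $0<\varepsilon\le1$, the weighted radius can be approximated within $1+\varepsilon$ in time $\Lambda^{O(1/\varepsilon)}$. The algorithm also returns a cost vector, at weighted distance at most $(1+\varepsilon)K^*$ from $c$, for which $e$ is on a shortest path.*

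**Proof.** Scale $c$ and $w$ so that $c$ and $\omega$ are integral. Shortest path computations decide whether $K^*=0$. If it is not, Lemma 1 gives

$$1/\omega(A)\le K^*\le\|c\|_1.$$

Put $\eta=1/\lceil5/\varepsilon\rceil$. If $1/\eta>m$, we compute $K^*$ and $d$ exactly from Lemma 1, by examining at most $4^m$ pairs of paths.

Otherwise, let $K_j=(1+\eta)^j/\omega(A)$ for $j=0,1,2,\dots$. Apply Theorem 4 with accuracy $\eta$ to

$$\ell=c-K_j\omega,\qquad u=c+K_j\omega,$$

and stop at the first $j$ for which a vector $d$ is returned. A vector must be returned whenever $K_j\ge K^*$. Hence there are polynomially many calls, each with an input of polynomial length, and the last has $K_j\le(1+\eta)K^*$.

The weighted distance from $c$ to $d$ is at least $K^*$, and it is at most

$$(1+2\eta)K_j\le(1+2\eta)(1+\eta)K^*\le(1+\varepsilon)K^*.$$

We return $d$ and this distance. ♦

## 7. SUMMARY AND CONCLUSIONS

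The five NP-complete preprocessing problems of Lai and Orlin differ sharply once a margin of safety is allowed. For shortest paths on acyclic networks, any fixed relative margin permits preprocessing in polynomial time, and the exponent $O(1/\varepsilon)$ is optimal under ETH. For assignments, directed cuts, and the two directed cycle problems, even a factor $m^{1-\varepsilon}$ does not suffice unless $\mathrm P=\mathrm{NP}$.

We leave two questions open. For the four hard problems, a logarithmic gap remains between the factor $m$ and the lower bound under ETH. For shortest paths, we do not know whether an approximation scheme exists when an arbitrary set of arcs is prescribed.
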